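\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\e{\varepsilon}
\def\dphi{\dot{\phi}}
\def\dth{\dot{\theta}}
\def\dxi{\dot{\xi}}
\def\dist{\operatorname{dist}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\term}[1]{\textbf{\textit{#1}}}

\begin{document}

\title{Swinging with the least torque\\ \Large Optimal limit cycles and resonances of lightly damped mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koshkin and Jovanovic asked whether optimal torque control of a playground swing produces a regular limit cycle by itself. We study this question for conservative systems of any dimension with weak friction. The cost is the long-run mean of the squared torque plus a state penalty of the same order, and all motions in a compact set compete. We give a condition on the frictionless flow under which, for all sufficiently weak friction, the exact optimum is a single periodic orbit. If the linearization is controllable, this orbit is an exponentially stable limit cycle of a smooth optimal feedback defined near it. The result applies to all top-heavy swings at small amplitudes. It also applies to nearly balanced swings at any amplitude below $180^\circ$, given suitable penalties and wide enough joint limits. At small amplitudes a nonresonant normal mode is optimal if it satisfies an explicit inequality on the linear data, and this inequality is sharp. When it strictly fails for every mode of a stable nonresonant equilibrium, generic Hamiltonians have arbitrarily small resonant motions that are cheaper than all the modes as friction vanishes. For an explicit family of double pendulum swings near the $1:3$ resonance, the limiting saving in mean square torque per unit of energy is about $61\%$.
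\medskip

\textbf{Keywords}: underactuated system, sustained oscillations, long-run average optimal control, limit cycle, periodic turnpike, ergodic optimization, nonlinear normal mode, internal resonance, Acrobot
\bigskip

\textbf{MSC}: 49N20 70Q05 70K05 70K30 37J46 93C85
\end{abstract}

\newpage

\section{Introduction}

Our aim is to find the cheapest way to keep a lightly damped mechanism oscillating, when torque is priced by its mean square and motions of every kind are allowed to compete. The model mechanism is the seated swing of Case and Swanson \cite{CS}, which becomes a damped Acrobot once friction and a torque input are added. Koshkin and Jovanovic \cite{KJ} designed static feedbacks that sustain its oscillations, and tuned them in simulations to avoid beats and chaos. They then asked which costs and state constraints would make an {\it optimal} torque produce a limit cycle, and whether regular oscillations would come for free. They suggested putting the Lyapunov function of the desired amplitude into the cost, and we follow that suggestion.

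The question is not confined to swings. A common way to make a robot efficient is to stabilize a nonlinear normal mode of its frictionless model and let the motors replace the losses \cite{AD,Wot,Sac}. This practice suggests three {\it expectations}:
\begin{enumerate}
\item The least cost is governed by the motions of the frictionless model.
\item The cheapest motion is exactly periodic, and is a stable limit cycle of an optimal feedback.
\item At small amplitudes the cheapest motion is a normal mode.
\end{enumerate}
For weak friction we make the first one quantitative, and prove the second under a condition on the frictionless flow. The third turns out to be true or false according to an explicit inequality, and its failure cannot be seen by solving the linearized control problem.

Earlier work on optimal swinging mostly maximizes the growth of the amplitude with the position of the body as the input \cite{LF,PK,Gol}; see \cite{KF} for a seated model driven by torques. For long-run averages, periodic motions are known to suffice in the plane \cite{LM,AB}, for topological reasons that are lost in the four-dimensional phase space of the swing. In higher dimensions turnpike theory mostly treats steady states or periodic data, or assumes a dissipation inequality for the controlled system \cite{TZ}. Minimal energy supply gives a turnpike toward a conservative subspace of a linear system \cite{Sch}, but does not select an orbit in it. Conservative orbits have been continued into damped and forced ones by energy balance \cite{CH}, and numerically into optimally actuated gaits \cite{RRR}. These continuations do not compare the orbit with distant or nonperiodic motions.

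Several of our tools are standard. Storage functions go back to Willems \cite{Wil}. The duality between invariant measures and auxiliary functions comes from ergodic optimization \cite{Jen,TGD}, and pumping along the actuated velocity from energy control \cite{Fra}. Persistence of hyperbolic minimizing orbits is familiar for fully actuated convex Lagrangians \cite{CI}. What appears to be new is the exact global optimality of a cycle in the singular limit where friction and control vanish together, the criterion for optimality of a mode, and the resonant mechanism that makes this criterion sharp.
\medskip

In Section ``Playground swing: equations of motion and the cost of torque" we set up the problem. In Section ``Natural regimes and a lower bound" we assign a price to every invariant measure of the frictionless flow on an energy level. The least price bounds the cost from below, and the price of a nondegenerate cycle is attained in the limit. The main theorem is proved in Section ``From a frictionless cycle to an optimal limit cycle", and is applied in Section ``Balanced swing: large amplitudes". Section ``Normal modes: optimality and its failure" treats small amplitudes of general systems, and Section ``Unbalanced swing" works out both alternatives for the swing. In Conclusions we describe what remains open.

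\section{Playground swing: equations of motion and the cost of torque}

\subsection{Case-Swanson model}

Let $\phi$ be the angle between the swing and the vertical, $\theta$ the angle between the body and the swing, and $\xi:=\phi+\theta$. In the notation of \cite{KJ} put $j:=I_2/I_1$ and $n:=N/(Ml_1)$, the relative inertia and the imbalance of the body. With time measured in units of $\sqrt{l_1/g}$ the Lagrangian is
\begin{equation}\label{Lagr}
L=\tfrac12\dphi^2+\tfrac12j\dxi^2+n\cos\theta\,\dphi\,\dxi+\cos\phi+n\cos\xi,\qquad n^2<j.
\end{equation}
The swing is \term{balanced} if $n=0$, \term{top-heavy} if $n<0$, and \term{hanging} if $n>0$. The friction coefficients in the upper and lower joints are $\e\alpha$ and $\e\beta$, where $\alpha,\beta\geq0$ and $\e>0$ is small. We write the torque in the lower joint as $u=\e v$, with no bound on $v$. The total energy $H$, counted from the rest position, obeys
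\begin{equation}\label{SwBal}
\dot H=\e\big(\dth\,v-\alpha\dphi^2-\beta\dth^2\big).
\end{equation}

\subsection{General problem}

Consider, on a Euclidean space, a system with any number of inputs
\begin{equation}\label{Sys}
\dot x=F(x,v):=f(x)+\e\big(a(x)+G(x)v\big),\qquad f\cdot\nabla H=0.
\end{equation}
Here $f$ is the frictionless field, $H$ is its energy, and $a$ is friction. All data are $C^\infty$. With the dissipation $D:=-a\cdot\nabla H$ and the actuated velocity $Y:=G^T\nabla H$ we have $\dot H=\e(Y\cdot v-D)$. For the swing $x=(\phi,\theta,\dphi,\dth)\in\mathbb R^4$, and \eqref{SwBal} gives $Y=\dth$ and $D=\alpha\dphi^2+\beta\dth^2$.

Joint and speed limits are described by a compact set $K$. A motion is \term{admissible} if $v\in L^2_{\rm loc}$ and $x(t)\in K$ for all $t\geq0$. Given a smooth penalty $R$, its cost and the least cost are
\begin{equation}\label{Cost}
J:=\limsup_{T\to\infty}\frac1T\int_0^T\big(|v|^2+R(x)\big)\,dt,\qquad V:=\inf J.
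\end{equation}
The infimum is over all admissible motions, with any initial state. In terms of the torque we are minimizing the mean of $|u|^2+\e^2R$. A price on mechanical work can be included in $R$, since $Y\cdot v$ and $D$ have the same long-run mean.

All data except $K$ may depend smoothly on a further parameter $\delta$, provided that $f\cdot\nabla H=0$ for each $\delta$. It will be the imbalance in one application and the amplitude in another. Hypotheses always refer to $\delta=0$, and we write $V(\e,\delta)$ when needed. The problem is \term{odd} if $K=-K$, the fields $f,a$ are odd, and $G,H,R$ are even, for every $\delta$.

\section{Natural regimes and a lower bound}

A \term{natural regime} of energy $E$ is a probability measure $\nu$ on $K\cap\{H=E\}$ that is invariant under the flow of $f$. Equivalently, $\av{f\cdot\nabla S}=0$ for all smooth $S$, where brackets denote the mean over $\nu$. Its \term{price} is
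\begin{equation}\label{Price}
\Psi(\nu):=\av R+\sup_{\mu\in\mathbb R}\big(2\mu\av D-\mu^2\av{|Y|^2}\big)=\av R+\frac{\av D^2}{\av{|Y|^2}},
\end{equation}
where the supremum defines the fraction if its denominator vanishes. The fraction is the least mean square of an input that satisfies the energy balance $\av{Y\cdot v}=\av D$. A periodic orbit is identified with its time average.

For smooth functions $\mu(E)$ and $S(x)$ put
$$
\Phi[\mu,S]:=R+2\mu(H)D-\mu(H)^2|Y|^2+f\cdot\nabla S,\qquad U_0:=S-\frac2\e\int_0^H\mu(E)\,dE.
$$
Writing $\dot U_0$ for $\nabla U_0\cdot F$ and completing the square, we get the basic identity
\begin{equation}\label{Id}
|v|^2+R+\dot U_0=|z|^2+\Phi[\mu,S]+\e\nabla S\cdot(a+Gv),\qquad z:=v-\mu(H)Y.
\end{equation}
The last term is at most $C\e(1+|z|)$ in absolute value on $K$. Hence, with $\Phi$ evaluated at $\delta=0$,
\begin{equation}\label{Ineq}
|v|^2+R+\dot U_0\geq\tfrac12|z|^2+\Phi[\mu,S]-O(\e+|\delta|)\quad\text{on }K.
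\end{equation}
The term $\dot U_0$ has zero long-run mean because $U_0$ is bounded on $K$.

\begin{lemma}\label{Dual}
{\rm(a)} If $\Psi(\nu)>\lambda$ for all natural regimes of energy $E$, then there are a constant $\mu$ and a smooth $S$ such that $\Phi[\mu,S]>\lambda$ at all points of $K$ where $H$ is close enough to $E$.

{\rm(b)} If $\chi_i(E)$ is a finite smooth partition of unity, then
$$
\Phi\Big[\sum\chi_i\mu_i,\ \sum\chi_i(H)S_i\Big]\geq\sum\chi_i(H)\,\Phi[\mu_i,S_i].
$$
\end{lemma}
\begin{proof}
(a) Assume that $K\cap\{H=E\}$ is nonempty, and let $\nu$ range over the weakly compact convex set of all probability measures on it. The mean $\av{\Phi[\mu,S]}$ is continuous and affine in $\nu$, and concave in $(\mu,S)$. By the minimax theorem \cite{Fan}, $\sup_{\mu,S}\min_\nu=\min_\nu\sup_{\mu,S}$. The inner supremum on the right is $\Psi(\nu)$ for invariant $\nu$ and $+\infty$ otherwise. It is lower semicontinuous, so its minimum is attained and exceeds $\lambda$. Thus some $\Phi[\mu,S]$ exceeds $\lambda$ on this level, and by compactness on nearby levels.

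(b) The function $\Phi$ is concave in $\mu$, and $f\cdot\nabla\chi_i(H)=0$.
\end{proof}

By a \term{cycle} we mean a nonconstant periodic orbit $\gamma$ of $f$ in the interior of $K$ on which $Y\not\equiv0$. Then $\nabla H\neq0$ along $\gamma$. Put $\mu_\gamma:=\av D/\av{|Y|^2}$. Let $\iota=1$ and let $\tau$ be the least period. If the problem is odd and $\gamma=-\gamma$, we may instead take $\iota=-1$ and let $\tau$ be half of the least period. In both cases $\gamma(t+\tau)=\iota\gamma(t)$. Let $\Pi$ be $\iota$ times the derivative at $\gamma(0)$ of the time $\tau$ flow of $f$. It fixes $f$ and preserves $\nabla H^\perp$. The cycle is \term{nondegenerate} if, for one of the allowed choices of $\iota$, the map induced by $\Pi$ on $\nabla H^\perp/\mathbb Rf$ does not have the eigenvalue $1$.

\begin{theorem}\label{Bound}
As $(\e,\delta)\to0$ we have $\liminf V\geq\inf_\nu\Psi(\nu)$, where $\nu$ ranges over the natural regimes. If $\gamma$ is a nondegenerate cycle, then for all small $(\e,\delta)$ there is an admissible motion near $\gamma$ with $x(t+T)=\iota x(t)$, $T\to\tau$, and $J=\Psi(\gamma)+O(\e+|\delta|)$.
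\end{theorem}
\begin{proof}
Let $\lambda<\inf\Psi$. Lemma \ref{Dual} and compactness of $H(K)$ give a pair with $\Phi[\mu,S]>\lambda$ on $K$. Averaging \eqref{Ineq} proves the lower bound.

For the second claim use $v=\mu Y$ with a constant $\mu$. Take a small section through $\gamma(0)$ with coordinates $(H,\zeta)$. Start at $(H(\gamma),\zeta)$ and stop at the time $T$ near $\tau$ when $\iota x(T)$ is on the section, with second coordinate $\tilde\zeta$. We have $x(T)=\iota x(0)$ if
$$
\tilde\zeta-\zeta=0,\qquad\int_0^T\big(\mu|Y|^2-D\big)\,dt=0.
$$
These equations are smooth in $(\zeta,\mu,\e,\delta)$, and at $\e=\delta=0$ they are solved by $\gamma$ and $\mu_\gamma$. There the first one does not involve $\mu$ and has an invertible $\zeta$-derivative, while the $\mu$-derivative of the second is positive. The implicit function theorem gives a solution smooth in $(\e,\delta)$, which we continue by $x(t+T)=\iota x(t)$. Its mean cost is smooth and equals $\Psi(\gamma)$ at $\e=\delta=0$.
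\end{proof}

\section{From a frictionless cycle to an optimal limit cycle}

Even when the two bounds of Theorem \ref{Bound} agree, they leave room for beats or chaos that save a small fraction of the cost. We now close this gap. A nondegenerate cycle $\gamma$ of energy $E_*$ is called \term{strictly efficient} if:
\begin{enumerate}
\item[(E1)] $\Psi(\nu)>\Psi(\gamma)$ for every natural regime of energy other than $E_*$;
\item[(E2)] for some smooth $\mu,S$ and some $c>0$ we have $\Phi[\mu,S]\geq\Psi(\gamma)+c\dist(x,\gamma)^2$ at all points of $K$ where $H$ is close enough to $E_*$.
\end{enumerate}
Neither condition involves $\e$ or controlled trajectories. By \eqref{Price} the mean of $\Phi$ over $\gamma$ is at most $\Psi(\gamma)$. Therefore (E2) forces $\Phi=\Psi(\gamma)$ on $\gamma$ and $\mu(E_*)=\mu_\gamma$. We call $\gamma$ \term{controllable} if no nonzero solution of $\dot p=-f'(\gamma(t))^Tp$ satisfies $G^Tp\equiv0$.

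\begin{theorem}\label{Main}
Let $\gamma$ be strictly efficient. There is $\kappa>0$ with the following property. For all sufficiently small $\e>0$ and $|\delta|$ there are an admissible periodic motion $\Gamma$, of cost $\lambda$, and smooth functions $U,v_0$ such that
\begin{equation}\label{Diss}
|v|^2+R+\dot U\geq\lambda+|v-v_0(x)|^2+\kappa\dist(x,\Gamma)^2\quad\text{for all $x\in K$ and all $v$}.
\end{equation}
Moreover:
\begin{enumerate}
\item[\rm(a)] $V=\lambda$, and every motion with $J=V$ has zero mean square distance from $\Gamma$. Up to phase, $\Gamma$ is the only optimal periodic motion, of any period.
\item[\rm(b)] Every admissible motion with $\sup_T\int_0^T(|v|^2+R-\lambda)\,dt<\infty$ converges to $\Gamma$.
\item[\rm(c)] As $(\e,\delta)\to0$, the orbit $\Gamma$ tends to $\gamma$ in $C^\infty$, and its least period tends to that of $\gamma$. Also $\lambda=\Psi(\gamma)+O(\e+|\delta|)$, and $v=\mu_\gamma Y+o(1)$ on $\Gamma$.
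\item[\rm(d)] If $\gamma$ is controllable, there is a smooth static feedback $v_*$ near $\Gamma$ for which $\Gamma$ is an exponentially stable limit cycle. Each closed loop arc that starts close enough to $\Gamma$ minimizes $\int(|v|^2+R)\,dt$ among all arcs in $K$ with the same endpoints and duration.
\end{enumerate}
\end{theorem}

We find the best motion that makes a single turn, and then use its Lagrange multiplier to correct the storage function $U_0$. The multiplier may be of order $1/\e$. The main point is that only its component along $\nabla H$ can be large, and the frictionless flow does not feel that component.

\begin{proof}
Use Lemma \ref{Dual} to glue the pair from (E2), kept unchanged near the level $E_*$, to the pairs that (E1) provides on the other levels. We get $\mu,S$ and $\kappa>0$ such that at $\delta=0$
\begin{equation}\label{Glob}
\Phi:=\Phi[\mu,S]\geq\Psi(\gamma)+2\kappa\dist(x,\gamma)^2\quad\text{on }K,
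\end{equation}
with equality on $\gamma$. In particular, $\nabla\Phi=0$ on $\gamma$. If $\iota=-1$ we replace $S$ by its even part, which preserves \eqref{Glob}. It is enough to show that any sequence $(\e,\delta)\to0$ has a subsequence along which the claims hold, so we pass to subsequences freely.
\smallskip

{\it Step 1: the best single turn.} Minimize the mean of $|v|^2+R$ over arcs $x:[0,T]\to K$ with $x(T)=\iota x(0)$ and $|T-\tau|\leq\tau/2$. Such arcs exist by Theorem \ref{Bound}. The minimum $\lambda$ is attained, by weak compactness of the inputs in $L^2$ and the Arzel\`a-Ascoli theorem. Theorem \ref{Bound} and \eqref{Ineq} give, for a minimizer,
$$
\frac1T\int_0^T\Big(\tfrac12|z|^2+2\kappa\dist(x,\gamma)^2\Big)dt\leq\lambda-\Psi(\gamma)+O(\e+|\delta|)\leq O(\e+|\delta|).
$$
So $\lambda=\Psi(\gamma)+O(\e+|\delta|)$ and $z\to0$ in $L^2$. The arcs converge uniformly to a solution of $\dot x=f(x)$ that lies on $\gamma$, and we may take it to be $\gamma(t)$. The boundary condition forces $T\to\tau$. Thus the constraints $x\in K$ and $|T-\tau|\leq\tau/2$ are eventually inactive.
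\smallskip

{\it Step 2: the multiplier.} The same arc minimizes $\int_0^T(|v|^2+R-\lambda)\,dt$, with value $0$. Rescale time to $[0,1]$ and apply the Lagrange multiplier rule to the unknowns $x(0),v,T$ and the constraint $x(T)=\iota x(0)$. It gives a number $p_0\geq0$ and a costate $P(t)$, not both zero, such that $\mathcal H:=p_0(|v|^2+R-\lambda)+P\cdot F$ satisfies
\begin{equation}\label{PMP}
\dot P=-\mathcal H_x,\qquad\mathcal H_v=0,\qquad P(T)=\iota P(0),\qquad\int_0^T\mathcal H\,dt=0.
\end{equation}
Write
$$
P=p+p_0\nabla U_0-\frac{2\eta}\e\nabla H,
$$
with the constant $\eta$ chosen so that $p(0)\perp\nabla H(x(0))$. The costate has been shifted by a gradient, so \eqref{PMP} holds with $p$ in place of $P$ once $\mathcal H$ is expressed through $(x,p,v)$. By \eqref{Id} this expression is
\begin{equation}\label{Ham}
\mathcal H=p_0\big(|z|^2+\Phi-\lambda+\e\nabla S\cdot(a+Gv)\big)-2\eta\,(Y\cdot v-D)+p\cdot F,
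\end{equation}
and it contains no negative powers of $\e$. The integrals of $|v|^2+R-\lambda$, $\dot U_0$ and $\dot H$ over $[0,T]$ vanish. So the last condition in \eqref{PMP} gives
\begin{equation}\label{Exact}
\int_0^Tp\cdot\dot x\,dt=0.
\end{equation}

Normalize the multipliers by $p_0+|\eta|+\max|p|=1$. The condition $\mathcal H_v=0$ reads
$$
2\eta Y=2p_0z+\e G^T(p_0\nabla S+p).
$$
The right side tends to $0$ in $L^2$ and $Y\not\equiv0$ on $\gamma$, so $\eta\to0$. Since also $\nabla\Phi(x(t))\to0$, the adjoint equation is $\dot p=-f'(\gamma)^Tp+o(1)$, with the error measured in $L^1$. Hence $p$ converges uniformly to a solution $\bar p$ of the limit equation, and $\Pi^T\bar p(0)=\bar p(0)$. The product $\bar p\cdot f$ is constant in time, and is zero by \eqref{Exact}. Therefore $\bar p(0)$ defines a $\Pi$-invariant covector on $\nabla H^\perp/\mathbb Rf$, which vanishes by nondegeneracy. So $\bar p(0)$ is parallel to $\nabla H$. It is also orthogonal to it, hence $\bar p=0$ and $p_0\to1$. Dividing by $p_0$, we may assume that $p_0=1$, $\eta\to0$ and $p\to0$.

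Let $h(x,p)$ be the minimum of \eqref{Ham} over $v$. It converges locally in $C^\infty$ to $\Phi-\Psi(\gamma)+p\cdot f$. The pair $(x,p)$, continued by $(x,p)(t+T)=\iota(x,p)(t)$, is a periodic solution of $\dot x=h_p$, $\dot p=-h_x$. These equations upgrade the convergence $(x,p)\to(\gamma,0)$ to $C^\infty$. The function $h$ is constant on this solution, and \eqref{PMP} shows that the constant is $0$. Let $\Gamma$ be the embedded closed curve traced by $x$.
\smallskip

{\it Step 3: the exact storage function.} For $y$ in a fixed small tube around $\gamma$ let $x(t(y))$ be the nearest point of $\Gamma$, and set
$$
S_1(y):=\int_0^{t(y)}p\cdot\dot x\,dt+p(t(y))\cdot\big(y-x(t(y))\big).
$$
This function is single valued by \eqref{Exact}, and $\nabla S_1=p$ on $\Gamma$. After multiplication by a fixed cutoff it is defined everywhere and tends to $0$ in $C^\infty$. Put $U:=U_0-2\eta H/\e+S_1$. Then
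\begin{equation}\label{Rot}
|v|^2+R-\lambda+\dot U=|v-v_0(x)|^2+g(x)=:\ell(x,v),
\end{equation}
where
$$
g(x):=h(x,\nabla S_1(x)),\qquad v_0:=(\mu(H)+\eta)Y-\tfrac\e2G^T\nabla(S+S_1).
$$
On $\Gamma$ we have $v=v_0$, $g=0$, and
$$
\nabla g=h_x+\nabla^2S_1\,h_p=-\dot p+\dot p=0.
$$
Moreover, $g\to\Phi-\Psi(\gamma)$ in $C^2$. By \eqref{Glob} the Hessian of this limit is at least $4\kappa$ on unit normals to $\gamma$. Taylor's formula along the normals to $\Gamma$ now gives $g\geq\kappa\dist(\cdot,\Gamma)^2$ in a tube of fixed radius. On the rest of $K$ the same bound follows from \eqref{Glob} and uniform convergence. This proves \eqref{Diss} and (c).

Averaging \eqref{Diss} gives (a). Under the hypothesis of (b) both $v-v_0(x)$ and $\dist(x,\Gamma)$ belong to $L^2(0,\infty)$. The first fact makes $x$ uniformly continuous, and then the second gives $\dist(x,\Gamma)\to0$.
\smallskip

{\it Step 4: the feedback.} Let $F_0(x):=F(x,v_0(x))$. Controllability of $\gamma$ holds on some finite time interval, so it persists for the adjoint equation of $F_0$ along $\Gamma$. The Hamiltonian $\hat h:=g+p\cdot F_0-\frac{\e^2}4|G^Tp|^2$ has the periodic orbit $\Gamma\times\{0\}$. Solutions $(y,q)$ of its variational equations satisfy
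$$
\frac d{dt}(y\cdot q)=-y\cdot\nabla^2g\,y-\tfrac{\e^2}2|G^Tq|^2.
$$
The linearized return map in the level $\hat h=0$ acts on the pairs with $q\cdot F_0=0$, taken modulo $(F_0,0)$. The form $y\cdot q$ is well defined on this quotient. If it stays constant over the controllability interval, then $y$ is tangent to $\Gamma$ and $q$ solves the adjoint equation with $G^Tq=0$, so $q=0$. Thus an iterate of the return map strictly decreases the form on every nonzero vector. It follows that the return map is hyperbolic, and that the form is positive definite on its stable subspace. That subspace has half the dimension because the map is symplectic, and so it is a graph over $y$.

Consequently, the local stable manifold of $\Gamma\times\{0\}$ is a smooth Lagrangian graph over a tube around $\Gamma$. The corresponding closed one-form vanishes on $\Gamma$, so it equals $dW$, where $W=0$ on $\Gamma$. The normal Hessian of $W$ is positive definite, and $\hat h(x,\nabla W)=0$. The last equation means that
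$$
\ell+\dot W=|v-v_*(x)|^2,\qquad v_*:=v_0-\tfrac\e2G^T\nabla W.
$$
In the closed loop $\dot W=-\ell\leq-\kappa\dist(x,\Gamma)^2$, which gives exponential stability. A closed loop arc from $x_0$ to $x_1$ has $\int\ell\,dt=W(x_0)-W(x_1)$, and no competitor inside the tube has less. Outside a smaller tube $|\dot x|\leq C(1+|v-v_0|)\leq C'\ell$. So a competitor that leaves the tube pays a fixed positive amount, which exceeds $W(x_0)$ when $x_0$ is close to $\Gamma$. By \eqref{Rot} this proves (d).
\end{proof}

\section{Balanced swing: large amplitudes}

Let $e:=\frac12\dphi^2+1-\cos\phi$ be the pendulum energy, and take
\begin{equation}\label{RBal}
R=\rho(e)+k\theta^2,\qquad k>0.
\end{equation}
The smooth function $\rho$ selects the amplitude, and the second term penalizes leaning. The parameter $\delta$ is now the imbalance $n$. At $n=0$ the frictionless equations are $\ddot\phi=-\sin\phi$ and $\ddot\xi=0$, and $H=e+\frac12j\dxi^2$. For $0\leq E<2$ let $\gamma_E$ be the motion with $e=E$ and $\xi=0$. On it $\theta=-\phi$, so the body keeps its direction in space. Its price is
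$$
\Psi(\gamma_E)=c(E):=\rho(E)+k\av{\phi^2}+(\alpha+\beta)^2\av{\dphi^2},
$$
with the means taken over the pendulum oscillation of energy $E$.

\begin{theorem}\label{Bal}
Suppose that $c$ has a unique global minimum on $[0,2)$, at a point $E_*>0$ with $c''(E_*)>0$. Let $K=-K$ be a compact subset of $\{|\phi|<\pi\}$ with $\gamma_{E_*}$ in its interior. Then all conclusions of Theorem \ref{Main} hold for the swing \eqref{Lagr} with the penalty \eqref{RBal}, for all sufficiently small $\e$ and $|n|$. On the optimal limit cycle each of $\phi$ and $\theta$ has exactly one local maximum and one local minimum per period, and $u=\e\big((\alpha+\beta)\dth+o(1)\big)$.
\end{theorem}
\begin{proof}
For a natural regime at $n=0$, invariance tested on $\xi\dxi$ gives $\av{\dxi^2}=0$. So each orbit in its support has constant $\xi$, and is a pendulum motion of energy $E<2$ on which $\phi$ has zero mean. Hence $\Psi(\nu)=c(E)+k\av{\xi^2}$, and (E1) follows.

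For (E2) take $\mu:=\alpha+\beta$ and put $\sigma:=2\mu\beta-\mu^2$. Substituting $\theta=\xi-\phi$ gives
$$
\Phi[\mu,0]=\big(\rho(e)+k\phi^2+\mu^2\dphi^2\big)+k\xi^2+\sigma\dxi^2-2k\xi\phi-2\sigma\dxi\dphi.
$$
On the annulus $0<e<2$ of the $(\phi,\dphi)$ plane, a smooth function with zero mean over each pendulum orbit has a smooth time antiderivative with zero mean. Let $S_0$ be this antiderivative for $c(e)$ minus the bracket above. Let $\phi_1$ be the one for $\phi$, and $\phi_2$ the one for $\phi_1$. Fix a small $\eta>0$ and a cutoff $\chi(e)$ supported in $(0,2)$ and equal to $1$ for $|e-E_*|\leq2\eta$. Set
$$
S:=\chi(e)\big(S_0+2k(\xi\phi_1-\dxi\phi_2)\big)+2\sigma\dxi\phi+C\xi\dxi.
$$
Where $|e-E_*|\leq2\eta$ we obtain
$$
\Phi[\mu,S]=c(e)+k\xi^2+(\sigma+C)\dxi^2,
$$
which has the required quadratic growth if $C>-\sigma$. At the other points of $K$ with $|H-E_*|\leq\eta$ we have $\frac12j\dxi^2\geq\eta$. There $\Phi\geq c(E_*)+1$ for large $C$. This proves (E2).

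The problem is odd, and we take $\iota=-1$. The map induced by $\Pi$ is $(\xi,\dxi)\mapsto-(\xi+\tau\dxi,\dxi)$, so the cycle is nondegenerate. To check controllability, let $p_1,p_2$ be the components of an adjoint solution that are dual to $\dphi,\dxi$. The other two components are $-\dot p_1,-\dot p_2$, and
$$
\ddot p_1+p_1\cos\phi=0,\qquad\ddot p_2=0,\qquad G^Tp=p_2/j-p_1.
$$
If $G^Tp\equiv0$, then $p_1$ is affine in $t$ and $p_1\cos\phi\equiv0$, so $p=0$. Thus Theorem \ref{Main} applies. On $\gamma_{E_*}$ the angles $\phi$ and $\theta=-\phi$ have exactly two critical points per period, both nondegenerate. By part (c) the same is true on $\Gamma$.
\end{proof}

\begin{remark}
The Lyapunov function proposed in \cite{KJ} corresponds to $\rho(e)=w(e-r^2)^2$. For any $0<r^2<2$ the hypothesis on $c$ holds when $w$ is large. Indeed, $c-\rho$ is bounded on $[0,2)$ and smooth on $(0,2)$. So the minimizers lie within $O(w^{-1/2})$ of $r^2$, where $c''>0$. The leading term of the optimal torque equals $\e(-\alpha\dphi+\beta\dth)$ on $\gamma_{E_*}$. This is the damping canceling control, which was discarded in \cite{KJ} because it does not stabilize. The optimal feedback supplies the missing stabilization.
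\end{remark}

\section{Normal modes: optimality and its failure}

Now let the origin be an equilibrium of $f$, at which $a$, $H$ and $\nabla H$ vanish. To study amplitudes of order $\delta$ put $x=\delta y$ and $u=\e\delta v$. This gives a system of the form \eqref{Sys} for $y$, with the data
$$
f(\delta y)/\delta,\qquad a(\delta y)/\delta,\qquad G(\delta y),\qquad H(\delta y)/\delta^2,
$$
for which we keep the same letters. They are smooth through $\delta=0$. There $f$ is linear, and $H$, $D$, $|Y|^2$ are quadratic forms. We use the penalty
\begin{equation}\label{RMode}
R=w(H-1)^2+Q(y),
\end{equation}
where the quadratic form $Q$ is arbitrary. For example, it may penalize leaning and reward swinging.

Assume that the linearization has $m\geq1$ pairs of simple eigenvalues $\pm{\rm i}\omega_i$, $\omega_i>0$, and no other eigenvalues on the imaginary axis. Assume also that $H$ is positive definite on their invariant planes, the \term{modes}. Let $E_i(y)$ be the energy of the component of $y$ in the $i$-th mode, and let $y_h$ be the hyperbolic component, if there is one. Denote by $d_i,b_i,q_i$ the means of $D,|Y|^2,Q$ over the $i$-th mode at unit energy, and assume that all $b_i>0$. On the simplex of \term{energy shares} $s_i\geq0$, $\sum s_i=1$, define the convex function
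\begin{equation}\label{psi}
\psi(s):=q\cdot s+\frac{(d\cdot s)^2}{b\cdot s}.
\end{equation}
Its values at the vertices are $\psi_i=q_i+d_i^2/b_i$, and its minimum is denoted $\psi_*$. We take $2w>\max|\psi|$, so that
$$
\Lambda(t):=\min_{E\geq0}\big(w(E-1)^2+tE\big)=t-\frac{t^2}{4w}
$$
is strictly increasing on the range of $\psi$. The minimum is attained at $E=1-t/(2w)\in(0,2)$. Finally, $K$ is any fixed compact set of the variable $y$ with $\{y_h=0,\ \sum E_i\leq2\}$ in its interior. These assumptions stay in force for the rest of the paper.

At $\delta=0$ every quadratic form $P$, with modal means $P_i$, admits a quadratic form $S_P$ such that
\begin{equation}\label{Aver}
P+f\cdot\nabla S_P=\sum P_iE_i+O(|y_h|^2).
\end{equation}
Indeed, the eigenvalues of $f\cdot\nabla$ on quadratic forms are sums of two eigenvalues of $f$. Among the terms that are at most linear in $y_h$, such a sum vanishes only for the $E_i$. For the same reason $H=\sum E_i+O(|y_h|^2)$. For a constant $\mu$ and $S_\mu:=S_Q+2\mu S_D-\mu^2S_{|Y|^2}$ we get
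\begin{equation}\label{PhiMode}
\Phi[\mu,S_\mu]=w(H-1)^2+\sum\big(q_i+2\mu d_i-\mu^2b_i\big)E_i+O(|y_h|^2).
\end{equation}

\subsection{When a mode is optimal}

\begin{theorem}\label{Mode}
Let $\mu:=d_1/b_1$. Suppose that for each $i>1$ the ratio $\omega_i/\omega_1$ is not an integer, and
\begin{equation}\label{ModeIneq}
q_i+2\mu d_i-\mu^2b_i>\psi_1.
\end{equation}
Then the first mode at the energy $E_*=1-\psi_1/(2w)$ is strictly efficient. Hence, whatever the nonlinear terms are, Theorem \ref{Main}{\rm(a)--(c)} hold for all sufficiently small $\e$ and $\delta$. Part {\rm(d)} holds if the linearization at the origin is controllable.
\end{theorem}
\begin{proof}
By hyperbolicity there is a quadratic form $Z(y_h)$ with $f\cdot\nabla Z\geq|y_h|^2$. For large $C$ and some $c>0$, formulas \eqref{PhiMode} and \eqref{ModeIneq} give
$$
\Phi[\mu,S_\mu+CZ]\geq\Lambda(\psi_1)+w(H-E_*)^2+c\Big(\sum_{i>1}E_i+|y_h|^2\Big).
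$$
The price of our cycle is $\Lambda(\psi_1)$. On $K$ the remaining terms dominate a positive multiple of the squared distance to it. This is (E2), and (E1) follows because $\Psi(\nu)\geq\av\Phi$. The nontrivial multipliers are $\exp(\pm2\pi{\rm i}\,\omega_i/\omega_1)$ and the hyperbolic ones, so none of them is $1$.
\end{proof}

Inequality \eqref{ModeIneq} says that $\psi$ has positive slope along each edge that leaves the first vertex. By convexity, except for borderline cases of zero slope, either it holds at some vertex or $\psi_*<\min_i\psi_i$. We turn to the second alternative.

\subsection{When resonance is cheaper}

Suppose that there is no hyperbolic component. Given an admissible motion, choose times $T\to\infty$ along which the means of the $E_i$ over $[0,T]$ converge. Write the limits as $\bar E\bar s_i$, with $\bar s$ in the simplex. We call $\bar s$ \term{mean shares} of the motion.

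\begin{lemma}\label{Share}
Uniformly over admissible motions and their mean shares, $J\geq\Lambda(\psi(\bar s))-O(\e+|\delta|)$. Suppose also that along a sequence $\delta\to0$ the frictionless system has nondegenerate cycles on which $(E_1,\dots,E_m)$ tends uniformly to $E_*s_*$, where $\psi(s_*)=\psi_*$ and $E_*=1-\psi_*/(2w)$. Then along this sequence
\begin{equation}\label{Limit}
\lim_{\delta\to0}\,\limsup_{\e\to0}\big|V(\e,\delta)-\Lambda(\psi_*)\big|=0.
\end{equation}
\end{lemma}
\begin{proof}
Use \eqref{Ineq} and \eqref{PhiMode} with $\mu=(d\cdot\bar s)/(b\cdot\bar s)$, which is bounded on the simplex. Averaging and Jensen's inequality give $J\geq w(\bar E-1)^2+\bar E\psi(\bar s)-O(\e+|\delta|)$, and the first claim follows. By \eqref{Aver} the prices of the given cycles tend to $\Lambda(\psi_*)$. Theorem \ref{Bound}, applied at each fixed $\delta$, gives the matching upper bound.
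\end{proof}

\begin{theorem}\label{Gen}
Fix a positive definite quadratic Hamiltonian with rationally independent frequencies, and fix $a,G,Q,w,K$ as above. Consider the $C^\infty$ Hamiltonians on a closed ball around the origin that have this $2$-jet. For a residual set of them, \eqref{Limit} holds along some sequence of amplitudes $\delta\to0$.

If $\psi_*<\min_i\psi_i$, then in this limit the motions concentrated in one mode cost more than the optimum by at least $\Lambda(\min_i\psi_i)-\Lambda(\psi_*)>0$. The mean shares of all motions with $J=V+o(1)$ approach the minimizers of $\psi$, so at least two modes carry a definite part of the energy.
\end{theorem}
\begin{proof}
Let $\mathcal O_l$ be the set of Hamiltonians that have, for some $0<\delta<1/l$, a nondegenerate cycle on which $|(E_1,\dots,E_m)-E_*s_*|<1/l$. It is open because nondegenerate cycles persist. By Baire's theorem and Lemma \ref{Share} it suffices to show that $\mathcal O_l$ is dense.

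Fix $H$ and $r\geq2$, and work in the unscaled variable $x$. By the Birkhoff normal form there are local symplectic coordinates, tangent to the identity, in which $H$ is a polynomial in the $E_i$ plus a remainder $O(|x|^{r+1})$. Cutting off the remainder near the origin changes $H$ arbitrarily little in $C^r$. After that the flow near the origin is linear on the tori where the new $E_i$ are constant. Choose a vector $E'$ with positive entries close to $E_*s_*$, and for small $\delta$ take the torus with energies $\delta^2E'$. On it the original modal energies of $y=x/\delta$ are $E'+O(\delta)$.

Add an arbitrarily small function of the new $E_i$, supported near this torus, that makes its frequencies commensurable. Its orbits become periodic. They are cycles, since the mean of $|Y|^2$ is $b\cdot E'+O(\delta)>0$ by \eqref{Aver}. It remains to make one of them nondegenerate, which is a standard perturbation \cite{Rob}. In symplectic flow box coordinates $(t,H,\zeta)$ around a point of it, add a small quadratic form in $\zeta$ times a bump function of $t$, cut off away from the orbit. The orbit is preserved. Its linearized return map is multiplied by a symplectic matrix that can be prescribed near the identity. Symplectic matrices without the eigenvalue $1$ are dense, so $\mathcal O_l$ is dense.

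The remaining claims follow from the lower bound in Lemma \ref{Share}, since $\Lambda$ is strictly increasing.
\end{proof}

\begin{remark}
The linearized system cannot achieve this saving. At $\delta=0$ each $E_i$ is conserved by $f$, so in $U_0$ we may replace $\int_0^H\mu$ by $\sum(d_i/b_i)E_i$. The proof of Lemma \ref{Share} then gives $V(\e,0)\geq\Lambda(\min_i\psi_i)-O(\e)$. In the linear system every mode has to balance its own losses. A nonlinear resonance leaves only the total balance, so the torque can feed a mode that is easy to drive while the energy is stored in a mode that loses little.
\end{remark}

\begin{remark}
For two modes with $Q=0$ and $d_i>0$ the criterion is particularly simple. Put $B:=b_2/b_1$. The slopes at the two vertices show that $\psi_*<\min(\psi_1,\psi_2)$ exactly when
$$
\frac{2B}{1+B}<\frac{d_2}{d_1}<\frac{1+B}2,
$$
that is, when the ratio of the losses lies between the harmonic and the arithmetic means of $1$ and $B$.
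\end{remark}

\section{Unbalanced swing}

The squared frequencies of small oscillations of \eqref{Lagr} are the roots of
$$
(j-n^2)\,\omega^4-(j+n)\,\omega^2+n=0.
$$
For $n\neq0$ the roots are real, distinct and nonzero. An eigenvector with $\theta=0$ would require $\omega^2(1+n)=1$ and $\omega^2(j+n)=n$, hence $n^2=j$, which is excluded. So the linearization is controllable, and all $b_i>0$. When $n<0$ the roots have opposite signs. There is then a single mode, and the hypotheses of Theorem \ref{Mode} on the other modes are empty. This proves the following.

\begin{theorem}\label{Top}
For every top-heavy swing, all $\alpha,\beta\geq0$, and every penalty \eqref{RMode} with $w$ and $K$ as above, all conclusions of Theorem \ref{Main} hold when the friction $\e$ and the amplitude $\delta$ are small enough. The optimal limit cycle is close to a harmonic oscillation.
\end{theorem}

A hanging swing has two modes, and Theorem \ref{Mode} applies when one of them satisfies its hypotheses. Theorem \ref{Gen} concerns generic Hamiltonians and says nothing about a particular swing, so we exhibit the opposite behavior directly. Take a double pendulum with equal lengths and point masses. Then $j=n$ is the fraction of the mass that is in the lower bob, and $\omega_{1,2}^2=1/(1\pm\sqrt n)$. At $n=16/25$ we have $\omega_1^2=5/9$ and $\omega_2=3\omega_1$. In modal coordinates
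\begin{equation}\label{Coord}
\phi=X_1+X_2,\qquad\xi=\tfrac54(X_1-X_2),\qquad\theta=\tfrac14(X_1-9X_2),
\end{equation}
and the kinetic energy is $\frac95\dot X_1^2+\frac15\dot X_2^2$. Let $\alpha=1$, $\beta=0$ and $Q=0$. Then $d=(\frac5{18},\frac52)$ and $b=(\frac5{288},\frac{405}{32})$. In terms of the share $s$ of the fast mode,
$$
\psi=\frac{40}9\,\frac{(1+8s)^2}{1+728s},\qquad\psi_1=\frac{40}9,\qquad\psi_2=\frac{40}{81},\qquad\psi_*=\frac{1600}{8281}\ \text{ at }\ s_*=\frac{89}{728}.
$$
Here $\psi$ is the mean of $v^2$ per unit of energy, and $\psi_*/\psi_2\approx0.39$.

\begin{theorem}\label{Res}
Let $\alpha=1$, $\beta=0$, $Q=0$ and $w>20/9$. There is a constant $\Delta$ such that the swings with $j=n=\frac{16}{25}+\Delta\delta^2$ satisfy \eqref{Limit}, as $\delta\to0$ through all positive values, with $\psi_*=1600/8281$. In this limit the motions concentrated in either mode cost at least $\Lambda(40/81)$, and for all motions with $J=V+o(1)$ the mean share of the fast mode tends to $89/728$.
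\end{theorem}
\begin{proof}
The data are smooth in $\delta$. By Lemma \ref{Share} we only need nondegenerate cycles of energy $E_*$ on which the share of the fast mode tends to $s_*$. We find them by averaging \cite{Mos}. At $\delta=0$ all motions are periodic, and up to a shift of time
$$
X_1=\sqrt{E_*(1-s)}\,\cos\omega_1t,\qquad X_2=\sqrt{E_*s}\,\cos(3\omega_1t+\chi).
$$
The term of order $\delta^2$ in the scaled Hamiltonian consists of a quadratic detuning, proportional to $\Delta$, and of $-L_4$. Here
$$
L_4=-\tfrac n2\,\theta^2\dphi\,\dxi+\tfrac1{24}(\phi^4+n\xi^4)
$$
is the quartic part of \eqref{Lagr}. Only the terms linear in $X_2$ can have a mean that depends on $\chi$. By \eqref{Coord} they are $\frac9{20}X_1\dot X_1^2X_2-\frac3{32}X_1^3X_2$. With $k(s):=s^{1/2}(1-s)^{3/2}$ we have
$$
\av{X_1^3X_2}=\tfrac18E_*^2\,k(s)\cos\chi,\qquad\av{X_1\dot X_1^2X_2}=-\tfrac59\av{X_1^3X_2}.
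$$
Up to an additive constant, the averaged perturbation is therefore
$$
\bar h(s,\chi)=c_1\Delta\,s+c_2(s)+\tfrac{11}{256}E_*^2\,k(s)\cos\chi,
$$
where $c_2$ is a polynomial independent of $\Delta$. The constant $c_1$ is $E_*$ times the derivative of $\ln(\omega_2/\omega_1)$ with respect to $n$, so it is not zero.

At $\chi=0$ and $\chi=\pi$ we have $\bar h_\chi=\bar h_{s\chi}=0$ and $\bar h_{\chi\chi}\neq0$. Also
$$
k''(s)=\frac{8s^2-4s-1}{4s^{3/2}(1-s)^{1/2}}
$$
does not vanish at $s_*$. So $\bar h_{ss}(s_*,\chi)\neq0$ for at least one of these two values of $\chi$. Fix that value and choose $\Delta$ to make $\bar h_s(s_*,\chi)=0$. Then $(s_*,\chi)$ is a nondegenerate critical point of $\bar h$.

On the level $H=E_*$ take the section where the phase of the slow mode is zero. Near our point the return map is
$$
(s,\chi)\mapsto(s,\chi)+c_3\delta^2(-\bar h_\chi,\bar h_s)+O(\delta^4),\qquad c_3\neq0,
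$$
with a smooth remainder. Divide the displacement by $\delta^2$ and apply the implicit function theorem. For every small $\delta>0$ we get a fixed point near $(s_*,\chi)$ at which $1$ is not an eigenvalue. Its orbit is the required cycle.
\end{proof}

\begin{remark}
Nondegenerate cycles persist, so for each small $\delta$ the saving occurs on an open set of swings. On these cycles about $88\%$ of the energy is in the slow mode, while by \eqref{Coord} the body rocks mainly at three times its frequency.
\end{remark}

\section{Conclusions}

For weak friction, regularity does not have to be imposed when the frictionless flow has a strictly efficient cycle. Minimizing the torque then excludes beats, subharmonics and chaos exactly, in any dimension. This settles the question of \cite{KJ} affirmatively for nearly balanced swings under the hypotheses of Theorem \ref{Bal}, and for top-heavy swings at small amplitudes. On the other hand, Theorems \ref{Gen} and \ref{Res} show that optimality alone does not guarantee a single dominant frequency, even for the swing and even at arbitrarily small amplitudes.

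\subsection{Strong friction and hard constraints}

The proof of Theorem \ref{Main} uses compactness, and gives no numerical threshold for the friction. The optimal feedback is constructed only near the cycle. We also assumed that the cycle does not touch the boundary of $K$. Active joint limits, hard torque bounds and a hard lower bound on the amplitude are not covered, and neither are strongly unbalanced swings at large amplitudes.

\subsection{Resonant regimes}

When no mode is optimal we determined the limiting cost and the mean shares, but not the optimal motion itself. It would be interesting to know whether it locks onto a resonant cycle. The friction in \eqref{Limit} goes to zero before the amplitude does, and for resonances of high order it may have to be extremely weak. Low order resonances like the one in Theorem \ref{Res} are the natural candidates for use in design.

\subsection{Human swinging}

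The optimal cycles found here rotate the body gradually. People rotate it quickly near the turning points \cite{WRR}, which suits the goal of gaining amplitude within tight joint limits. A theory that joins the two behaviors would have to follow the optimal cycle as it reaches the boundary of $K$.

\begin{thebibliography}{99}

\bibitem{AD} A. Albu-Sch\"affer, C. Della Santina, A review on nonlinear modes in conservative mechanical systems, Annu. Rev. Control 50 (2020), 49--71.

\bibitem{AB} Z. Artstein, I. Bright, Periodic optimization suffices for infinite horizon planar optimal control, SIAM J. Control Optim. 48 (2010), 4963--4986.

\bibitem{CS} W. Case, M. Swanson, The pumping of a swing from the seated position, Amer. J. Phys. 58 (1990), 463--467.

\bibitem{CH} M. Cenedese, G. Haller, How do conservative backbone curves perturb into forced responses? A Melnikov function analysis, Proc. R. Soc. A 476 (2020), 20190494.

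\bibitem{CI} G. Contreras, R. Iturriaga, Convex Hamiltonians without conjugate points, Ergodic Theory Dynam. Systems 19 (1999), 901--952.

\bibitem{Fan} K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. USA 39 (1953), 42--47.

\bibitem{Fra} A. Fradkov, Swinging control of nonlinear oscillations, Internat. J. Control 64 (1996), 1189--1202.

\bibitem{Gol} Yu. Golubev, Optimization of oscillations of mechanical systems with friction (in Russian), Dokl. Ross. Akad. Nauk. Mat. Inform. Protsessy Upr. 512 (2023), 18--26.

\bibitem{Jen} O. Jenkinson, Ergodic optimization in dynamical systems, Ergodic Theory Dynam. Systems 39 (2019), 2593--2618.

\bibitem{KF} L. Klimina, A. Formal'skii, Three-link mechanism as a model of a person on a swing (in Russian), Izv. Ross. Akad. Nauk. Teor. Sist. Upr. (2020), no.~5, 89--105.

\bibitem{KJ} S. Koshkin, V. Jovanovic, Swinging a playground swing: torque controls for inducing sustained oscillations, arXiv:2206.09579.

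\bibitem{LF} E. Lavrovskii, A. Formal'skii, Optimal control of the pumping and damping of a swing, J. Appl. Math. Mech. 57 (1993), 311--320.

\bibitem{LM} A. Leizarowitz, V. Mizel, One dimensional infinite-horizon variational problems arising in continuum mechanics, Arch. Rational Mech. Anal. 106 (1989), 161--194.

\bibitem{Mos} J. Moser, Regularization of Kepler's problem and the averaging method on a manifold, Comm. Pure Appl. Math. 23 (1970), 609--636.

\bibitem{PK} B. Piccoli, J. Kulkarni, Pumping a swing by standing and squatting: do children pump time optimally?, IEEE Control Syst. Mag. 25 (2005), no.~4, 48--56.

\bibitem{RRR} M. Raff, N. Rosa, C. D. Remy, Generating families of optimally actuated gaits from a legged system's energetically conservative dynamics, Proc. IEEE/RSJ IROS, 2022.

\bibitem{Rob} R. C. Robinson, Generic properties of conservative systems, Amer. J. Math. 92 (1970), 562--603.

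\bibitem{Sac} A. Sachtler, M. Keppler, F. Loeffl, A. Albu-Sch\"affer, Natural swing-up of an underpowered double pendulum, arXiv:2611.17575.

\bibitem{Sch} M. Schaller, F. Philipp, T. Faulwasser, K. Worthmann, B. Maschke, Control of port-Hamiltonian systems with minimal energy supply, arXiv:2011.10296.

\bibitem{TGD} I. Tobasco, D. Goluskin, C. Doering, Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems, Phys. Lett. A 382 (2018), 382--386.

\bibitem{TZ} E. Tr\'elat, E. Zuazua, Turnpike in optimal control and beyond: a survey, arXiv:2503.20342.

\bibitem{Wil} J. C. Willems, Dissipative dynamical systems, Part I: General theory, Arch. Rational Mech. Anal. 45 (1972), 321--351.

\bibitem{WRR} S. Wirkus, R. Rand, A. Ruina, How to pump a swing, College Math. J. 29 (1998), 266--275.

\bibitem{Wot} Y. Wotte, A. Sachtler, A. Albu-Sch\"affer, S. Stramigioli, C. Della Santina, Symmetric Lyapunov subcenter manifolds for periodic regulation of mechanical systems, arXiv:2505.13064.

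\end{thebibliography}

\end{document}
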